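# Randomized Exploration without Anti-Concentration Assumptions: A Prior for Every Class of Bounded Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic reward sampling fits several perturbed regressors and acts greedily on their maximum. Its guarantee for a general function class $\mathcal F$ rests on an anti-concentration assumption. We ask whether anti-concentration can instead be built into the regularizer or the prior. It cannot in general if the regressors must lie in $\mathcal F$: for a class of small eluder dimension, every data-independent regularizer needs exponentially many regressors, however the rewards are perturbed. It always can if they may leave $\mathcal F$. For every class with eluder dimension $d$ and covering number $N$, we construct a fixed Gaussian mixture prior whose posterior is optimistic with constant probability. With logarithmically many samples per step, value iteration then has worst-case regret $\tilde O(d^{3/2}\ln N\,H^{3/2}\sqrt T)$. In contextual bandits, plain Thompson sampling with this prior attains the same rate in expectation against adversarial contexts.

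## 1 Introduction

A reinforcement learning agent must sometimes try actions that its current estimates do not favor. Upper confidence bound (UCB) methods do so through explicit bonuses, and they succeed for every class of bounded eluder dimension (Russo and Van Roy, 2013; Wang et al., 2020). Thompson sampling (TS) and randomized least-squares value iteration (Osband et al., 2016) instead act greedily on a random estimate. Their worst-case analysis needs that estimate to be optimistic with reasonable probability. For linear classes this follows from Gaussian anti-concentration.

Ishfaq et al. (2021) carry the randomized approach to a general class $\mathcal F$. Their algorithm, LSVI-PHE, perturbs the rewards and the regularizer, solves $M$ regressions over $\mathcal F$, and takes the pointwise maximum. They assume anti-concentration and verify it for the linear class. The regularizer, however, is ours to choose. Given $\mathcal F$, can we choose a regularizer or prior, before seeing any data, that makes the assumption unnecessary?

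In this work, we show that the answer depends on whether the samples must belong to $\mathcal F$. If they must, the answer is no, even with two actions and horizon one. Our lower bound allows any prior, any perturbation of the rewards, and any inflation of the ensemble's disagreement.

If the samples may leave $\mathcal F$, the answer is yes for every class of bounded eluder dimension. Each component of our prior has a center in $\mathcal F$ and an input-dependent variance. Suppose a component is overconfident, meaning that its error somewhere is much larger than its standard deviation. Move its center to the truth and add half of its squared error to its variance. The new component explains the data nearly as well, and this map is injective. Overconfident components therefore cannot take all the posterior mass. A bound on the eluder dimension makes it possible to close a small family of components under the map.

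To our knowledge, this is the first worst-case $\sqrt T$ guarantee for posterior sampling with a fixed prior and a Gaussian likelihood that covers every class of bounded eluder dimension and adversarial initial states. The result is statistical. We do not give an efficient sampler.

## 2 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with finite $\mathcal S$ and $\mathcal A$, and write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Our bounds do not depend on $|\mathcal S|$ and depend polylogarithmically on $|\mathcal A|$. Rewards lie in $[0,1]$ and have conditional mean $r_h(x)$. We write $\mathbb P_hV(x)$ for the expectation of $V$ at the next state.

In episode $k\in[K]$, an adversary who knows the history chooses $s_1^k$. The agent then draws its randomness and follows a policy $\pi^k$, visiting pairs $x_h^k$ and observing rewards $r_h^k$. We set $T=KH$ and
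$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Additional notations.** $\Phi$ is the standard Gaussian distribution function, and $\varepsilon=1/T$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $|\mathcal A|$ and $1/\delta$.

## 3 Algorithm: LSVI-MIX

Let $\mathcal C\subseteq\mathcal F$ be a finite $\varepsilon$-cover of $\mathcal F$ in the supremum norm.

**Definition 3.1 (Mixture prior).** For a list $D_1,\dots,D_j\in\mathcal C-\mathcal C$, define positive functions by
$$b_0\equiv\varepsilon,\qquad b_i^2=b_{i-1}^2+\tfrac12D_i^2 .$$
The list is *admissible* if for every $i$ there is an $x$ with $|D_i(x)|>4b_{i-1}(x)$. The empty list is admissible.

A *component* $\omega$ consists of a center $f_\omega\in\mathcal C$ and an admissible list, whose last scale $b_j$ we call $b_\omega$. Let $\Omega$ be the set of components. The prior $\Pi$ draws $\omega$ uniformly from $\Omega$, and then draws $g(x)\sim\mathcal N(f_\omega(x),b_\omega(x)^2)$ independently over $x\in\mathcal X$.

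Consider a dataset $\{(x_\tau,y_\tau)\}$ in which $x$ occurs $n_x$ times with mean label $\bar y_x$. Under a Gaussian likelihood of variance $\sigma^2$, an exact posterior sample is obtained in two steps. First draw $\omega$ with probability proportional to
$$\prod_{x:\,n_x>0}\big(\sigma^2+n_xb_\omega(x)^2\big)^{-1/2}\exp\left(-\frac{n_x(f_\omega(x)-\bar y_x)^2}{2(\sigma^2+n_xb_\omega(x)^2)}\right).$$
Then, with independent $\xi_\tau,\xi'_x\sim\mathcal N(0,\sigma^2)$, minimize over all $g:\mathcal X\to\mathbb R$ the objective
$$\sum_\tau\big(g(x_\tau)-y_\tau-\xi_\tau\big)^2+\sum_x\Big(\sigma\,\frac{g(x)-f_\omega(x)}{b_\omega(x)}+\xi_x'\Big)^2 .$$
The second step is the perturbed least squares of Ishfaq et al. (2021, Definition 3.1). The first step selects its regularizer.

**Algorithm 1 (LSVI-MIX).** For each episode $k=1,\dots,K$:

1. Receive $s_1^k$ and set $V_{H+1}^k=0$.
2. For $h=H,\dots,1$:
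   - Form the dataset $\{(x_h^\tau,\ r_h^\tau+V_{h+1}^k(s_{h+1}^\tau))\}_{\tau<k}$.
   - Draw independent posterior samples $g_h^{k,1},\dots,g_h^{k,M}$.
   - Let $Q_h^k$ be $\max_m g_h^{k,m}$ clipped to $[0,H-h+1]$, and let $V_h^k=\max_aQ_h^k(\cdot,a)$.
3. Act greedily with respect to $Q_1^k,\dots,Q_H^k$.

## 4 Theoretical Analysis

We use the eluder dimension of Russo and Van Roy (2013). A point $x$ is *$\alpha$-independent* of $x_1,\dots,x_n$ if some $D\in\mathcal F-\mathcal F$ has $\sum_iD(x_i)^2\le\alpha^2$ and $|D(x)|>\alpha$. The dimension $\dim_{\mathcal E}(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for one $\alpha\ge\varepsilon$, every point is $\alpha$-independent of its predecessors.

### 4.1 Assumptions

**Assumption 1 (Closure).** Functions in $\mathcal F$ take values in $[0,H+1]$, and $r_h+\mathbb P_hV\in\mathcal F$ for every $h$ and every $V:\mathcal S\to[0,H-h]$.

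**Assumption 2 (Complexity).** We have $\dim_{\mathcal E}(\mathcal F,\varepsilon)\le d$ and $|\mathcal C|\le N$, where $d\ge1$ and $N\ge2$.

The closure condition follows Wang et al. (2020) and Ishfaq et al. (2021). For $H=1$ it says only that the mean reward lies in $\mathcal F$. We assume nothing about anti-concentration or regularization.

### 4.2 Regret bound for general function approximation

The parameters are specified in Appendix A.1, where $\sigma=\tilde O(H\sqrt{d\ln N})$. Two facts drive the analysis.

**Lemma 4.1 (Informal lemma on concentration).** With high probability, the regression noise is controlled at every step. This holds although $V_{h+1}^k$ depends on the data and is not confined to a class of small covering number.

**Lemma 4.2 (Informal lemma on optimism).** Whenever the noise is controlled, a posterior sample satisfies $g(x)\ge(r_h+\mathbb P_hV_{h+1}^k)(x)-\varepsilon$ with probability at least a universal constant $v>0$, for each $x$.

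The formal versions are Lemmas A.4 and A.5.

**Theorem 4.3.** Let $\delta\in(0,1]$ and $M=\lceil v^{-1}\ln(4HT/\delta)\rceil$. Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\tilde O\big(d^{3/2}\ln N\,H^{3/2}\sqrt T\big).$$

For contextual bandits a single sample is enough.

**Theorem 4.4.** Let $H=1$. In each round, draw one posterior sample $g$ and play $\arg\max_ag(s_1^k,a)$. Under Assumptions 1 and 2, for every mean reward in $\mathcal F$ and every adversary,
$$\mathbb E[\mathrm{Regret}(K)]\le\tilde O\big(d^{3/2}\ln N\sqrt K\big).$$

### 4.3 Lower bound for regressors inside the class

Let $H=1$ and let $\mathcal F$ be finite.

**Definition 4.5 (Proper ensemble agent).** In episode $k$, a proper ensemble agent computes
$$f^{k,m}=\arg\min_{f\in\mathcal F}\ \big[\mathrm{Loss}^{k,m}(f)+R^{k,m}(f)\big],\qquad m\in[M],$$
breaking ties by a fixed order. We require three things.

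1. The loss is real-valued and depends on $f$ only through its values at pairs already played. It may otherwise be random and depend on anything.
2. The marginal law of each regularizer $R^{k,m}:\mathcal F\to\mathbb R\cup\{+\infty\}$ is the same in every environment. An environment specifies the rewards and the initial states.
3. The agent never plays a dominated action. At the current state, $a'$ *dominates* $a$ if $\min_mf^{k,m}(a')>\max_mf^{k,m}(a)$ and every two members differ at least as much on $a'$ as on $a$.

This includes LSVI-PHE with any regularizer and any preset noise schedule. It includes TS with any prior $\mu$ on $\mathcal F$ at any temperature, by taking $R=-\ln\mu$ minus independent Gumbel variables. It also includes the index "mean plus $c$ standard deviations" for every $c\ge0$.

**Theorem 4.6.** For every odd prime $p$, there is a $[0,1]$-valued class $\mathcal F_p$ with two actions, $\ln|\mathcal F_p|=O(p)$ and $\dim_{\mathcal E}(\mathcal F_p,\varepsilon)=O(p^4\ln(e/\varepsilon))$ that has the following property. For every proper ensemble agent there is an environment, with deterministic rewards given by a member of $\mathcal F_p$, in which
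$$\Pr\big[\mathrm{Regret}(K)=K/2\big]\ge1-4KM\,(16/27)^p .$$

On the same class, Theorem 4.4 gives expected regret $\tilde O(\mathrm{poly}(p)\sqrt K)$ with $M=1$.

**Remark 4.7.** The lower bound does not cover forced exploration or regularizers that inspect the observed states. Appendix C extends it to noise levels chosen from the data within a given range.

## 5 Related Works

**RL with function approximation.** UCB methods achieve $\sqrt T$ regret under closure and bounded eluder dimension (Wang et al., 2020; Kong et al., 2021), and variance-weighted versions have sharper rates (Agarwal et al., 2023). We do not improve those rates. Our contribution concerns what randomization alone can achieve. Lemma A.1 reads backwards the triangular pattern of an eluder sequence, a pattern studied by Li et al. (2022).

**Thompson sampling.** The eluder bound of Russo and Van Roy (2013) for TS is Bayesian. Worst-case bounds for randomized exploration are known in linear models (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017; Zanette et al., 2020) and in generalized linear and neural tangent models (Kveton et al., 2020; Sun et al., 2025). The closest work is Ishfaq et al. (2021), whose maximum over samples we retain.

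For general classes, Zhang (2022) adds a "feel-good" term that favors high predicted values at the observed contexts. Li et al. (2026) give high-probability bounds for that method. Dann et al. (2021) tilt the prior toward high value at the initial state and sample all steps jointly under a renormalized likelihood. They obtain a better rate under weaker assumptions. Our prior uses no information about which states occur, and each step is an ordinary Bayesian regression.

**Lower bounds.** Hamidi and Bayati (2020) and Zhang (2022) show that TS can fail under particular priors. Theorem 4.6 starts from Zhang's two-action example, where a safe action hides the truth among many pessimistic models. A better prior repairs that example. We interlock many copies so that no prior or regularizer repairs them all, using the polynomial argument of Frankl and Wilson (1981) in the form given by Nilli (1994).

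## 6 Conclusion

Anti-concentration can be built into a fixed prior for every class of bounded eluder dimension. In general, that prior must put mass outside the class. Our mixture can have exponentially many components, and the constants are not optimized. Efficient sampling and the best possible dependence on $d$ and $\ln N$ remain open.

## References

- Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. AISTATS, 2017.
- Agarwal, A., Jin, Y., and Zhang, T. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- Cai, Q., Yang, Z., Jin, C., and Wang, Z. Provably efficient exploration in policy optimization. ICML, 2020.
- Dann, C., Mohri, M., Zhang, T., and Zimmert, J. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
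- Frankl, P. and Wilson, R. M. Intersection theorems with geometric consequences. Combinatorica, 1981.
- Hamidi, N. and Bayati, M. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- Ishfaq, H., Cui, Q., Nguyen, V., Ayoub, A., Yang, Z., Wang, Z., Precup, D., and Yang, L. F. Randomized exploration for reinforcement learning with general value function approximation. ICML, 2021.
- Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
- Kveton, B., Zaheer, M., Szepesvári, C., Li, L., Ghavamzadeh, M., and Boutilier, C. Randomized exploration in generalized linear bandits. AISTATS, 2020.
- Li, G., Kamath, P., Foster, D. J., and Srebro, N. Understanding the eluder dimension. NeurIPS, 2022.
- Li, X., Zhao, Q., and Gu, Q. High-probability regret bounds for feel-good Thompson sampling. arXiv:2610.19513, 2026.
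- McAllester, D. PAC-Bayesian model averaging. COLT, 1999.
- Nilli, A. On Borsuk's problem. Contemporary Mathematics 178, 1994.
- Osband, I., Van Roy, B., and Wen, Z. Generalization and exploration via randomized value functions. ICML, 2016.
- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Sun, J., Wang, W., and Xu, P. Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. arXiv:2510.10730, 2025.
- Wang, R., Salakhutdinov, R., and Yang, L. F. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- Zanette, A., Brandfonbrener, D., Brunskill, E., Pirotta, M., and Lazaric, A. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

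## Appendix A: LSVI-MIX with General Function Approximation

### A.1 Noise

For $M\ge1$ and $\delta\in(0,1]$, set
$$\ell=\lceil\log_2(2HT)\rceil,\qquad \Lambda=1+(4d\ell+2)\ln N,\qquad v=\Phi(-5)/22,$$
$$t=8\ln\frac{200\,TM|\mathcal A|}{\delta},\qquad \beta=(2M+1)(\Lambda+1)+t,\qquad \sigma=2H\sqrt\beta .$$
Note that $\beta\ge t\ge42$. The lemmas below hold for every $M$.

The *dyadic scale* of a number in $(\varepsilon,2H]$ is the $\alpha\in\{\varepsilon,2\varepsilon,\dots,2^{\ell-1}\varepsilon\}$ for which the number lies in $(\alpha,2\alpha]$.

**Lemma A.1 (Size of the mixture).** Admissible lists have length at most $2d\ell$. Hence $|\Omega|\le e^{\Lambda-1}$.

*Proof.* Choose $x_i$ with $|D_i(x_i)|>4b_{i-1}(x_i)$. Let $I$ be the set of indices for which $|D_i(x_i)|$ has a given dyadic scale $\alpha$. For $i\in I$,
$$\sum_{j\in I,\,j<i}D_j(x_i)^2\le2b_{i-1}(x_i)^2<\frac{D_i(x_i)^2}{8}\le\frac{\alpha^2}{2}.$$
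Sum over $i$ and exchange the two sums. At least half of the indices $j\in I$ then satisfy $\sum_{i\in I,\,i>j}D_j(x_i)^2\le\alpha^2$.

List the corresponding points $x_j$ in decreasing order of $j$. Each is $\alpha$-independent of its predecessors, with witness $D_j$. Thus $|I|\le2d$, and there are $\ell$ scales. Finally, $|\Omega|\le N\sum_{j\le2d\ell}N^{2j}\le N^{4d\ell+2}$. ∎

### A.2 Concentration

Fix $k$, $h$ and $V:\mathcal S\to[0,H-h]$. For $\tau<k$ write $x_\tau=x_h^\tau$ and $y_\tau=r_h^\tau+V(s_{h+1}^\tau)\in[0,H]$. Let $f=r_h+\mathbb P_hV$. Let $\bar f$ be its nearest element of $\mathcal C$, with ties broken by a fixed order. Define
$$w_x=\frac{n_x}{\sigma^2},\qquad \eta_x=\frac1{\sigma\sqrt{n_x}}\sum_{\tau:\,x_\tau=x}\big(y_\tau-\bar f(x)\big),$$
with $\eta_x=0$ when $n_x=0$. In sums over $x$ we omit the argument.

In terms of $q=g-\bar f$, the likelihood of $g$ is proportional to
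$$\mathcal L(g)=\exp\Big(\sum_x\big[\sqrt w\,\eta\,q-\tfrac12wq^2\big]\Big).$$
For a component $\omega$, put $b=b_\omega$, $\Delta=f_\omega-\bar f$ and $z_x^2=w\Delta^2/(1+wb^2)$, and define
$$L=\sum_x\ln(1+wb^2),\qquad Z=\sum_xz_x^2,$$
$$U=\sum_x\frac{wb^2\eta^2}{1+wb^2},\qquad Y=\sum_x\frac{\sqrt w\,\Delta\,\eta}{1+wb^2}.$$
The first three quantities are nonnegative. If $q(x)\sim\mathcal N(c\Delta(x),b(x)^2)$ independently, Gaussian integration gives
$$\Psi_\omega(c,\nu):=\ln\mathbb E_q\exp\Big(\sum_x\big[\nu\sqrt w\,\eta\,q-\tfrac12wq^2\big]\Big)=-\frac L2+\frac{\nu^2U}2+c\nu Y-\frac{c^2Z}2 .\tag{1}$$
The posterior probability of $\omega$ is proportional to $W(\omega)=\exp\Psi_\omega(1,1)$.

We call $V$ *regular at $(k,h)$* if $|\eta_x|\le1$ for every $x$, and every component satisfies
$$2U+Y\le1+\frac L{2\beta}+\frac Z8 .\tag{2}$$

**Lemma A.2.** A fixed $V$ is regular at $(k,h)$ except with probability at most $p_0:=3K^2e^{\Lambda-\beta}$.

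*Proof.* Let $\nu=\sigma/H=2\sqrt\beta$. For a fixed function $q$, the exponent in (1) equals
$$\sum_{\tau<k}\left[\frac{q(x_\tau)\,(y_\tau-\bar f(x_\tau))}{\sigma H}-\frac{q(x_\tau)^2}{2\sigma^2}\right].$$
Given the past and $x_\tau$, the label $y_\tau\in[0,H]$ has mean $f(x_\tau)$. By Hoeffding's lemma, $y_\tau-f(x_\tau)$ contributes at most $q(x_\tau)^2/(8\sigma^2)$ to the logarithm of the conditional exponential moment. The difference $f-\bar f$ contributes at most
$$\varepsilon|q(x_\tau)|/\sigma\le q(x_\tau)^2/(4\sigma^2)+\varepsilon^2 .$$
So the exponential of the sum has expectation at most $e^{K\varepsilon^2}\le e$.

The Gaussian law of $q$ in (1) does not depend on the data, so $\mathbb E\exp\Psi_\omega(\nu/4,\nu)\le e$. By Markov's inequality and Lemma A.1, all components satisfy $\Psi_\omega(\nu/4,\nu)\le\beta$ except with probability $e^{\Lambda-\beta}$. Substituting $\nu^2=4\beta$ in (1) and dividing by $\beta$ gives (2).

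Next fix $i,n\le K$, and sum $y_\tau-f(x_\tau)$ over the first (at most) $n$ visits to the $i$-th distinct pair visited at step $h$. These terms are selected predictably. By the Azuma–Hoeffding inequality, the sum exceeds $\sigma\sqrt n/2$ in absolute value with probability at most $2e^{-2\beta}$. Outside these $K^2$ events, $|\eta_x|\le\frac12+\varepsilon\sqrt K/\sigma\le1$ for all $x$. ∎

**Lemma A.3.** Suppose $V$ is regular, and let $P$ be the posterior. Then
$$P(L+Z>4\beta)\le e^{-t},\qquad\int\Big(\frac{dP}{d\Pi}\Big)^2d\Pi\le e^{2\Lambda+2}.$$

*Proof.* Since $U\ge0$ and $\beta\ge2$, equations (1) and (2) give
$$\ln W(\omega)\le1-\frac{L+Z}4,\qquad\Psi_\omega(1,2)\le2 .$$
The component with center $\bar f$ and the empty list has $Y=Z=0$ and $L\le K\varepsilon^2/\sigma^2\le1$. Its weight is therefore at least $e^{-1}$. It follows that
$$P(L+Z>4\beta)\le|\Omega|\,e^{2-\beta}\le e^{-t}.$$
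The same component gives $\int\mathcal L\,d\Pi\ge e^{-1}/|\Omega|\ge e^{-\Lambda}$. Moreover, $\int\mathcal L^2d\Pi\le\max_\omega e^{\Psi_\omega(1,2)}\le e^2$. The second claim follows. ∎

We now pass to the data-dependent value functions by a change of measure, in the spirit of PAC-Bayesian analysis (McAllester, 1999).

**Lemma A.4 (Good event).** With probability at least $1-\delta/4$, the function $V_{h+1}^k$ is regular at $(k,h)$ for all $k$ and $h$.

*Proof.* For $h=H$ the function is zero, so the failure probability is at most $p_0\le2Ke^{-t/2}$.

For $h<H$, the function $V_{h+1}^k$ is a fixed function of the $M$ samples at step $h+1$. Let $\mathcal B$ be the set of $M$-tuples that give a function not regular at $(k,h)$. This set is determined by the first $k-1$ episodes. By Lemma A.2 and Fubini's theorem, $\mathbb E\,\Pi^{\otimes M}(\mathcal B)\le p_0$.

Condition on those episodes and on $V_{h+2}^k$. If $V_{h+2}^k$ is regular at $(k,h+1)$, then Lemma A.3 and Cauchy–Schwarz bound the probability that the samples fall in $\mathcal B$ by
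$$e^{M(\Lambda+1)}\,\Pi^{\otimes M}(\mathcal B)^{1/2}.$$
By Jensen's inequality, the probability that $V_{h+2}^k$ is regular while $V_{h+1}^k$ is not is at most $e^{M(\Lambda+1)}\sqrt{p_0}\le2Ke^{-t/2}$. Summing over $k$ and $h$ gives $2KTe^{-t/2}\le\delta/4$. ∎

### A.3 Optimism

Call a component *overconfident* if $|\Delta(x)|>4b(x)$ for some $x$. Call it *typical* if $L+Z\le4\beta$ and $\max_xz_x^2\le t$.

Given $\omega$, a posterior sample has the form
$$g(x)-\bar f(x)=\frac{\Delta}{1+wb^2}+\frac b{\sqrt{1+wb^2}}\left(\zeta_x+\eta_x\sqrt{\frac{wb^2}{1+wb^2}}\right),\tag{3}$$
where the $\zeta_x$ are independent standard Gaussians.

**Lemma A.5.** If $V$ is regular, then $P(g(x)\ge\bar f(x))\ge v$ for every $x$, and $P(\omega\text{ is not typical})\le22e^{-t/8}$.

*Proof.* For an overconfident component $\omega=(f_\omega;D_1,\dots,D_j)$, define
$$\omega^+=(\bar f;\ D_1,\dots,D_j,\Delta).$$
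Overconfidence says exactly that the longer list is admissible, so $\omega^+\in\Omega$. The map is injective because $f_\omega=\bar f+\Delta$. The component $\omega^+$ is centered at $\bar f$, so it is not overconfident and has $Y^+=Z^+=0$.

Its variance is $b^2+\Delta^2/2$. Hence $U^+\ge U$ and
$$L^+=L+\sum_x\ln(1+z_x^2/2)\le L+Z/2 .$$
By (1) and (2), whenever $L\le4\beta$,
$$\ln\frac{W(\omega^+)}{W(\omega)}\ge\frac Z4-Y\ge\frac Z8-1-\frac L{2\beta}\ge\frac Z8-3 .\tag{4}$$

Let $\theta$ be the posterior mass of the components that are not overconfident. By injectivity and (4), the overconfident components with $L+Z\le4\beta$ have mass at most $e^3\theta$. Lemma A.3 then gives $1-e^{-t}\le(1+e^3)\theta$, so $\theta\ge1/22$. For a component that is not overconfident, (3) is nonnegative whenever $\zeta_x\ge5$. This proves the first claim.

If some $z_x^2$ exceeds $t$, then $\omega$ is overconfident, because $z_x^2\le\Delta^2/b^2$ and $t>16$. Also $Z>t$. By injectivity and (4), such components with $L+Z\le4\beta$ have mass at most $e^{3-t/8}$. Adding the $e^{-t}$ from Lemma A.3 proves the second claim. ∎

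### A.4 Regret Bound

Let $u_\omega=\sqrt{b^2+\Delta^2}$. Taking $V=V_{h+1}^k$, define the width
$$\Gamma_h^k(x)=\max_{\omega\text{ typical}}\ \min\Big\{u_\omega(x),\ \frac\sigma{\sqrt{n_x}},\ H\Big\},$$
where an empty maximum is zero and $\sigma/0=\infty$.

Suppose $V$ is regular, $\omega$ is typical and $|\zeta_x|\le\sqrt t$. In absolute value, the first term of (3) is at most $\min\{|\Delta|,\sqrt{t/w}\}$. The second is at most $2\sqrt t\min\{b,1/\sqrt w\}$. Therefore
$$\min\{|g(x)-f(x)|,\,H\}\le\varepsilon+3\sqrt t\,\Gamma_h^k(x).\tag{5}$$
Since $1+wu_\omega^2=(1+wb^2)(1+z_x^2)$, typical components also satisfy
$$\sum_x\ln(1+wu_\omega^2)\le L+Z\le4\beta .\tag{6}$$

**Lemma A.6 (Sum of widths).** For every $h$ and every realization,
$$\sum_{k=1}^K\Gamma_h^k(x_h^k)\le65H\beta\sqrt{d\ell K}.$$

*Proof.* We drop $h$ from the notation. Let $\alpha_0=\varepsilon\sqrt{4d\ell+4}$, fix $\alpha\in[\alpha_0,H)$, and put $I_\alpha=\{k:\Gamma^k(x^k)>\alpha\}$. For each $k\in I_\alpha$, choose a typical component whose function $u_k$ has $u_k(x^k)>\alpha$.

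At such a time, $x^k$ has been visited fewer than $\sigma^2/\alpha^2$ times. So each pair occurs at most $2\sigma^2/\alpha^2$ times in $(x^k)_{k\in I_\alpha}$. Using $\min\{y,2\}\le2\ln(1+y)$ for $y\ge0$, and then (6),
$$\sum_{j\in I_\alpha,\,j<k}\min\{u_k(x^j)^2,\alpha^2\}\le\sum_x\min\{n_xu_k^2,\,2\sigma^2\}\le8\sigma^2\beta .$$

Select each index of $I_\alpha$ independently with probability $\lambda=\alpha^2/(128\sigma^2\beta)$. Discard a selected $k$ if
$$\sum_{\text{selected }j<k}u_k(x^j)^2>\alpha^2/8 .$$
In that case the same sum with terms truncated at $\alpha^2$ also exceeds $\alpha^2/8$. By Markov's inequality, a selected index is discarded with probability at most $1/2$. Some outcome therefore leaves a set $J$ with $|J|\ge\lambda|I_\alpha|/2$.

Let $k\in J$, and recall that $u_k^2=\varepsilon^2+\frac12\sum_iD_i^2+\Delta^2$. One of the at most $2d\ell+1$ functions $D\in\{D_1,D_2,\dots,\Delta\}$ must satisfy
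$$D(x^k)^2>\varepsilon^2+4\sum_{j\in J,\,j<k}D(x^j)^2 .$$
Otherwise, summing the reverse inequalities would give $u_k(x^k)^2\le(2d\ell+2)\varepsilon^2+\alpha^2/2\le\alpha^2$, a contradiction.

Group the indices of $J$ by the dyadic scale $\alpha'$ of $|D(x^k)|$. Within a group, each $x^k$ is $\alpha'$-independent of its predecessors. Hence $|J|\le d\ell$, and $|I_\alpha|\le G/\alpha^2$ with $G=256\sigma^2\beta d\ell$. Finally,
$$\sum_k\Gamma^k(x^k)=\int_0^H|I_\alpha|\,d\alpha\le K\alpha_0+\int_0^\infty\min\{K,G/\alpha^2\}\,d\alpha=K\alpha_0+2\sqrt{KG}.$$
Here $K\alpha_0\le3\sqrt{d\ell}$ and $2\sqrt{KG}=64H\beta\sqrt{d\ell K}$. ∎

**Proof of Theorem 4.3.** Let $l_h^k=r_h+\mathbb P_hV_{h+1}^k-Q_h^k$. Since $\pi^k$ is greedy, telescoping along $\pi^*$ and along the observed trajectory gives the standard decomposition (Cai et al., 2020, Lemma 4.2)
$$\mathrm{Regret}(K)\le\sum_{k,h}\mathbb E_{\pi^*}\big[l_h^k(x_h)\mid s_1^k\big]-\sum_{k,h}l_h^k(x_h^k)+\sum_{k,h}\mathcal M_h^k .$$
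Here
$$\mathcal M_h^k=\mathbb P_h(V_{h+1}^k-V_{h+1}^{\pi^k})(x_h^k)-(V_{h+1}^k-V_{h+1}^{\pi^k})(s_{h+1}^k)$$
is a martingale difference bounded by $2H$.

*First sum.* The backup $f$ takes values in $[0,H-h+1]$, so
$$l_h^k(x)\le\varepsilon+H\,\mathbf 1\big\{\max_mg_h^{k,m}(x)<\bar f(x)\big\}.$$
When $V_{h+1}^k$ is regular, Lemma A.5 bounds the conditional mean of the indicator by $(1-v)^M\le\delta/(4HT)$. The law of $x_h$ under $\pi^*$ is fixed before the samples are drawn. By Markov's inequality, with probability at least $1-\delta/4$, the regular steps contribute at most $T\varepsilon+1=2$.

*Second sum.* We claim that each sample has $|\zeta_{x_h^k}|\le\sqrt t$ except with probability $2K|\mathcal A|e^{-t/2}$. Take a union bound over the pairs $(s_h^\tau,a)$ with $\tau<k$ and $a\in\mathcal A$. Planning at the steps before $h$ uses the step-$h$ samples only at these pairs. So if $s_h^k$ is a new state, the variables $\zeta_{(s_h^k,a)}$ are still standard Gaussian conditionally on $s_h^k$. A union bound over $a$ proves the claim.

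Combine the claim with Lemma A.5. Inequality (5) holds at $x_h^k$ for all samples at all regular steps, except with probability
$$TM\big(22e^{-t/8}+2K|\mathcal A|e^{-t/2}\big)\le\delta/4 .$$
At these steps, $-l_h^k(x_h^k)\le\varepsilon+3\sqrt t\,\Gamma_h^k(x_h^k)$. By Lemma A.6, their total is at most $1+195H^2\beta\sqrt{td\ell K}$.

*Third sum.* By the Azuma–Hoeffding inequality, it is at most $2H\sqrt{2T\ln(4/\delta)}$ with probability at least $1-\delta/4$.

By Lemma A.4, all steps are regular with probability at least $1-\delta/4$. Altogether, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le200H^2\beta\sqrt{td\ell K}.$$
Since $\beta=\tilde O(d\ln N)$ and $T=KH$, the theorem follows. ∎

## Appendix B: Thompson Sampling in Contextual Bandits

We convert a constant probability of optimism into a regret bound as in Agrawal and Goyal (2013) and Abeille and Lazaric (2017).

**Proof of Theorem 4.4.** Use the parameters of Appendix A.1 with $H=M=1$ and $\delta=1/K$. By Lemma A.4, the irregular rounds contribute at most $1/4$ to the expected regret.

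Condition on the history and the state $s$ in a regular round, and omit $s$ from the notation. Call a sample *good* if its component is typical and $|\zeta_{(s,a)}|\le\sqrt t$ for all $a$. A sample fails to be good with probability at most
$$22e^{-t/8}+2|\mathcal A|e^{-t/2}\le\delta/(4K).$$
Put $B(a)=\varepsilon+3\sqrt t\,\Gamma_1^k(s,a)$, and let $a^*$ be an optimal action.

Let $g$ be the sample used and let $g'$ be an independent copy, with greedy actions $a$ and $a'$. Suppose both are good and $g'(a^*)\ge\bar f(a^*)$. If $B(a),B(a')<1$, then (5) gives
$$f(a^*)-\varepsilon\le g'(a')\le g(a')+2B(a')\le g(a)+2B(a')\le f(a)+B(a)+2B(a').$$
If $B(a)\ge1$ or $B(a')\ge1$, the outer inequality is trivial.

By Lemma A.5, the event $g'(a^*)\ge\bar f(a^*)$ has probability at least $v$, and it is independent of $a$. Since $a$ and $a'$ have the same law,
$$v\,\mathbb E[f(a^*)-f(a)]\le\varepsilon+3\,\mathbb E B(a)+\frac\delta{2K}.$$
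Summing over rounds and applying Lemma A.6 gives $\mathbb E[\mathrm{Regret}(K)]=O(\beta\sqrt{td\ell K})$. ∎

## Appendix C: Proper Ensembles

Let $\mathcal U$ be the set of even-weight strings in $\{0,1\}^{4p-1}$, so that $|\mathcal U|=2^{4p-2}$. Call two strings *adjacent* if their Hamming distance is $2p$.

**Lemma C.1 (Frankl and Wilson, 1981; Nilli, 1994).** If $I\subseteq\mathcal U$ contains no adjacent pair, then $|I|\le4(16/27)^p\,|\mathcal U|$.

*Proof.* Distances in $\mathcal U$ are even and smaller than $4p$. The only ones divisible by $p$ are therefore $0$ and $2p$. For $u\in I$, the polynomial $y\mapsto1-\mathrm{dist}(u,y)^{p-1}$ over $\mathbb F_p$ equals one at $u$ and vanishes on the rest of $I$. These polynomials are linearly independent. On the cube they are multilinear of degree less than $p$, so
$$|I|\le\sum_{i\le p}\binom{4p}i\le(256/27)^p=4(16/27)^p\,|\mathcal U| .\qquad∎$$

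**Proof of Theorem 4.6.**

*The class.* Choose unit vectors $c_u\in\mathbb R^{1200p}$ with $|\langle c_u,c_y\rangle|\le1/10$ for $u\ne y$. Normalized random sign vectors have this property with positive probability, because Hoeffding's inequality bounds the failure probability by $|\mathcal U|^2e^{-6p}<1$.

Let $\hat u\in\mathbb R^{4p}$ be the $\pm1$ encoding of $u$, with an entry $+1$ appended, normalized to unit length. Put $\psi_u=\hat u\otimes c_u$ and
$$\rho(u,y)=\langle\psi_u,\psi_y\rangle=\Big(1-\frac{\mathrm{dist}(u,y)}{2p}\Big)\langle c_u,c_y\rangle .$$
Thus $\rho=1$ on the diagonal, $\rho=0$ on adjacent pairs, and $|\rho|\le1/10$ on all distinct pairs.

Take $\mathcal S=\mathcal U$, $\mathcal A=\{0,1\}$ and $\mathcal F_p=\{f_y:y\in\mathcal U\}$. With $\rho=\rho(u,y)$, define
$$f_y(u,0)=\tfrac12+2\rho(1-\rho),\qquad f_y(u,1)=\frac{1+9\rho}{10}.$$
These functions are linear in $(1,\psi_y,\psi_y\otimes\psi_y)$, a vector of dimension $O(p^4)$. The parameters and features have norm $O(1)$. Such a linear class in dimension $n$ has eluder dimension $O(n\ln(e/\varepsilon))$ (Russo and Van Roy, 2013). This gives the stated complexity bounds.

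*The environment.* A regularizer $R$, together with the tie-breaking rule, totally orders $\mathcal F_p$. Let $I(R)$ be the set of $u$ such that $f_u$ precedes $f_y$ for every $y$ adjacent to $u$. Two adjacent strings cannot both lie in $I(R)$. By Lemma C.1 and averaging over $u$, some $u$ satisfies
$$\sum_{k,m}\Pr\big[u\in I(R^{k,m})\big]\le4KM(16/27)^p .$$
By condition 2, these probabilities do not depend on the environment. Let every episode start at $u$, with rewards given by $f_u$. Action $0$ pays $1/2$ and action $1$ pays $1$.

*The agent never plays action 1.* Suppose $u\notin I(R^{k,m})$ for all $k$ and $m$. Assume inductively that only action $0$ has been played before episode $k$.

Every $y$ adjacent to $u$ has $f_y(u,0)=f_u(u,0)$. By condition 1, $f_y$ and $f_u$ have the same loss. For each $m$, one such $f_y$ precedes $f_u$, so no member of the ensemble equals $f_u$.

Every member therefore has $|\rho|\le1/10$. It values action $0$ at $0.28$ or more, and action $1$ at $0.19$ or less. On this range of $\rho$, the value of action $0$ has slope at least $1.6$, while that of action $1$ has slope $0.9$. Hence action $0$ dominates action $1$, and condition 3 forces action $0$ again. The regret is $K/2$. ∎

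**Remark C.2 (Adaptive noise levels).** Suppose that in every environment the law of $R^{k,m}$ is at most $\kappa$ times one fixed probability law. Averaging under the fixed laws proves the theorem with $KM$ replaced by $\kappa KM$.

This covers LSVI-PHE when its regularizer has $D$ noise coordinates and its noise level $\sigma\in[\sigma_0,\sigma_1]$ is chosen from the data. Round $\sigma$ up to the next point $\sigma'$ of the grid $\sigma_0e^{i/D}$. The density of $\mathcal N(0,\sigma^2I_D)$ is at most $e$ times that of $\mathcal N(0,\sigma'^2I_D)$. Comparing with the uniform mixture over the grid gives $\kappa=e\,(2+D\ln(\sigma_1/\sigma_0))$.
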